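# The Price of Retraction: Randomized Summaries for Post-Hoc Quantile Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal calibration of a forecast ensemble needs a quantile of the scores under weights chosen after the data have been summarised. For $d+1$ members, the CALQA state of Liu et al. returns this quantile within $\epsilon$ from $O(\epsilon^{-(1+d)})$ counters and supports deletions. Their lower bound has exponent $1+d/2$ and covers only deterministic states. We prove that, with deletions, their histogram is optimal up to a factor polylogarithmic in $1/\epsilon$ among all randomized algorithms. This holds for one query, success probability $3/5$ and only $\epsilon^{-d}$ retractions. Streams of polynomial length already force every exponent below $1+d$. The same bound holds for halfspace counting with a fuzzy boundary in dynamic streams. We also show that $\epsilon^{-d}$ is the threshold, in exponent: for linear scores and $r\le\epsilon^{-d}$ retractions, there is a mergeable summary of size $\sqrt r\,\epsilon^{-(1+d/2)-o(1)}$, up to logarithms of the number of rows.

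## I. Introduction

A forecasting system that serves a weighted ensemble often fixes the weights long after the calibration rows have arrived. Each candidate weight vector needs its own conformal shift, which is an order statistic of the row scores. Meanwhile rows are appended and withdrawn. A summary that replaces the rows must absorb these updates without knowing the weights.

CALQA [1] does this with score histograms at a net of weight vectors. On a $d$-dimensional face of the weight simplex it uses $O(\epsilon^{-(1+d)})$ counters. Its authors prove that deterministic additive states need $\Omega(\epsilon^{-(1+d/2)})$. They list the gap, and randomized summaries, as open problems. The practical question is whether any other design could be substantially smaller.

We show that the answer depends on how many retractions must be supported (Table I). With $\epsilon^{-d}$ of them, no algorithm improves the exponent. With polynomially fewer, the exponent drops for linear scores.

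**Table I.** Size for fixed $d$, in counters of $\log n$ bits, where $n$ is a large bound on the number of rows.

| Result | Randomized | Retractions | Size |
|---|---|---|---|
| Net histogram [1] | no | any | $O(\epsilon^{-(1+d)})$ |
| Lower bound [1] | no | not used | $\Omega(\epsilon^{-(1+d/2)})$ |
| Lower bound, Theorem 1 | yes | $r\ge\epsilon^{-d}$ | $\epsilon^{-(1+d)}/\mathrm{polylog}(1/\epsilon)$ |
| Upper bound, Theorem 2 | yes | $r\le\epsilon^{-d}$ | $\sqrt r\,\epsilon^{-(1+d/2)-o(1)}\,\mathrm{polylog}\,n$ |

The difficulty in the lower bound is that a randomized summary may give huge, cancelling coefficients to rows whose score is near the threshold. Such coefficients defeat a direct spectral rank bound. We remove them by multiplying the summary's linear measurements by low-degree polynomials.

Our contributions are as follows.

- *Lower bound.* A bound for arbitrary randomized algorithms, with consequences for randomized additive states and for approximate range counting (Theorem 1, Corollary 1).
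- *Summary.* A mergeable summary whose size grows with the square root of the number of retractions (Theorem 2).
- *Threshold.* For linear scores, the exponent $1+d$ is necessary exactly when the retraction budget has exponent at least $d$ (Corollary 2).

## II. Related Work

*Quantiles and geometric summaries.* Mergeable quantile summaries control the error in rank [2], [3]. Here the rank is exact and the error is in value, which leads to range counting with a fuzzy boundary [4]. In $\mathbb R^D$, a table with $O(\epsilon^{-D})$ entries answers such halfspace queries [5]. Kernels of size $O(k\epsilon^{-(D-1)/2})$ preserve the $k$ extreme ranks in every direction [6]. Our summary uses the merge-and-reduce scheme of [2] with Beck's partial colouring method [7]. The padding that turns one quantile level into any rank is from [1, Lemma 3].

*Streams with deletions.* Li, Nguyen and Woodruff reduce turnstile algorithms for very long streams to linear sketches [8]. The reduction can fail on restricted streams [9]. Hosseini, Lovett and Yaroslavtsev obtain linear structure from sums of independent batches [10]. We borrow that idea but use a Gaussian comparison, which lets us confine all deletions to one slab.

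*Incidence lower bounds.* Cohen, Pohoata and Zakharov proved that among $\delta^{-3/2-\eta}$ points in the unit square, each with a line through it, some point is $\delta$-close to another point's line [11]. Pohoata showed that the exponent is sharp [12]. Lemma 5 follows the plan of [11]: uniformise, rescale a phase-space box, use direction stability for an initial estimate, and apply a high–low inequality of the kind that goes back to Roth. We replace their analysis of Lipschitz functions by the perturbation argument of Lemma 3.

## III. Preliminaries and Problem

*Rows and shifts.* Fix $d\ge1$ and $\alpha\in(0,1)$. Constants may depend on both. A row is a vector $\zeta\in[0,1]^{d+1}$, and its score at a weight vector $v$ of the simplex is $\langle v,\zeta\rangle$. Put $k(m)=\lceil(1-\alpha)(m+1)\rceil$. For a multiset $A$ with $k(|A|)\le|A|$, the exact shift $s^*_A(v)$ is the $k(|A|)$-th smallest score.

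Every such row is realised by a legal singleton block of CALQA [1, Lemma 3(a)]. Our lower bounds therefore apply to the full problem of [1]. Our upper bound concerns linear scores, which arise when the two interval endpoints are calibrated separately [13].

**Definition 1 (Summary).** An *insertion* adds any number of copies of one row. A *retraction* removes any number of present copies of one row. An $(\epsilon,n,r)$*-summary* of size $S$ is a randomized algorithm that keeps $S$ bits between updates, including the current number of rows. For every fixed $v$ and every fixed sequence with at most $n$ inserted copies and $r$ retractions, it returns $\hat s$ with
$$\mathbb P\bigl(|\hat s-s^*_A(v)|\le\epsilon\bigr)\ge3/5,$$
where $A$ is the final multiset. Random bits and computation are free. The summary is *mergeable* if the guarantee also holds along any fixed tree of pairwise merges, as in [2]. Its state may depend on that tree.

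**Problem 1.** Determine the least size of an $(\epsilon,n,r)$-summary.

*Affine coordinates.* The proofs write a row as $P=(x,y)\in[0,1)^d\times\mathbb R$, with score $P(w)=y+\langle x,w\rangle$ at $w\in[0,1)^d$. A *query* is $Q=(w,s)$, and the *residual* is $z(P,Q)=P(w)-s$. We put $\mathrm e(t)=e^{2\pi it}$, $\kappa=1+d/2$ and $\log=\log_2$. Norms are Euclidean.

## IV. State Size under Retraction: The Histogram Is Optimal

In this section $0\le y<d+3$. Put $\zeta_0=y/(2d+3)$, $\zeta_i=(y+dx_i)/(2d+3)$ and $v_i=w_i/d$ for $1\le i\le d$. Then $\langle v,\zeta\rangle=P(w)/(2d+3)$, so the accuracy in affine coordinates is $\epsilon'=(2d+3)\epsilon$. For a finite row set $X$, define
$$h_Q=\bigl(\mathbf 1\{z(P,Q)\le0\}\bigr)_{P\in X},\qquad Z_Q=\{P\in X:|z(P,Q)|\le\epsilon'\}.$$

**Lemma 1 (Linear structure).** There is a constant $C_0$ with the following property. Let $|X|=N\ge200$, $n\ge N^{C_0}$ and $\epsilon'<1$. Let $\mathcal Q$ be a finite set of queries with $s\in[d+1,d+2]$ and $|Z_Q|\le r$. If an $(\epsilon,n,r)$-summary has size $S$, there is a subspace $V\subseteq\mathbb R^X$ with $\dim V\le C_0S/\log n$ such that, for at least a tenth of the queries,
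$$h_Q\in V+a_Q+b_Q,\qquad \operatorname{supp}a_Q\subseteq Z_Q,\quad\|a_Q\|\le N^3,\quad\|b_Q\|\le n^{-1/100}.\tag{1}$$

*Intuition.* Given the states between many random batches, the data are nearly Gaussian, and only $O(S/\log n)$ directions have tiny variance. Once most of $Z_Q$ is retracted, the summary must predict the count below it. For Gaussian data the best predictor is linear. *Full proof:* Section A.1.

*The hard instance.* For integers $J\ge2$ and $g\ge1$, put $\theta=1/(120Jg)$. Let $x$ and $w$ range over $\{0,\frac1g,\dots,\frac{g-1}g\}^d$. The rows have $y\in\frac\theta2\mathbb Z\cap[0,d+3)$, so $N=240(d+3)Jg^{d+1}$. The queries have
$$s=d+1+i/g+u\theta,\qquad 0\le i<g,\quad 0\le u<40J.$$

**Lemma 2 (Polynomial damping).** On this instance, suppose that (1) holds for a tenth of the queries and that
$$2(J+1)\Bigl[N^3(\epsilon'/\theta)^{J-1}+n^{-1/100}\bigl((2d+3)/\theta\bigr)^{J-1}\Bigr]\le1/N.\tag{2}$$
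Then $\dim V=\Omega(g^{d+1}J^{-d-2})$.

*Intuition.* Multiplication by $z^{J-1}$ suppresses $a_Q$ and raises the dimension by a factor of at most $J^{d+1}$. A divided difference over $J+1$ thresholds then gives a narrow spline of the score. These splines correlate with almost orthogonal waves. *Full proof:* Section A.2.

**Theorem 1 (Lower bound).** There is $C=C(d,\alpha)$ such that, for all $\epsilon\le\frac12$, integers $J\ge2$, $n\ge\epsilon^{-CJ}$ and $r\ge\epsilon^{-d}$, every $(\epsilon,n,r)$-summary has size
$$S\ge\frac{\epsilon^{-(1+d)+C/J}}{C\,J^{2d+3}}\,\log n .$$
In particular:

(a) For each $\eta>0$, $S=\Omega_\eta(\epsilon^{-(1+d)+\eta}\log n)$ once $n$ exceeds a polynomial in $1/\epsilon$ that depends on $\eta$.

(b) $S=\Omega\bigl(\epsilon^{-(1+d)}\log n/\log^{2d+3}(2/\epsilon)\bigr)$ once $\log n$ exceeds a constant times $\log^2(2/\epsilon)$.

The net histogram uses $O(\epsilon^{-(1+d)}\log n)$ bits [1, Theorem 4(d)], so (b) is tight up to the polylogarithmic factor.

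**Corollary 1.** (a) Let a state be the sum of random row increments in $\mathbb Z^m$. If it answers each query on each multiset within $\epsilon$ with probability $2/3$, then $m+1=\Omega(\epsilon^{-(1+d)}/\log^{2d+3}(2/\epsilon))$.

(b) Theorem 1 also holds for fuzzy halfspace counting. There the query is $(v,s)$, and the answer must lie between $\#\{\zeta\in A:\langle v,\zeta\rangle\le s-\epsilon\}$ and $\#\{\zeta\in A:\langle v,\zeta\rangle\le s+\epsilon\}$.

*Intuition.* Making $\theta$ slightly larger than $\epsilon'$ satisfies (2), and the two lemmas then bound $\dim V$ from both sides. *Full proof:* Section A.3.

## V. Few Retractions: A Square-Root Bound

In this section $P\in[0,1)^{d+1}$. This loses nothing: with $w_i=v_i/2$, $x_i=(1+\zeta_i-\zeta_0)/4$ and $y=\zeta_0/8$, we have $\langle v,\zeta\rangle=8P(w)-\sum_{i\ge1}v_i$.

Fix $\eta\in(0,\frac14)$. Let $\delta=2^{-\ell}$, with $\ell$ large in terms of $d$ and $\eta$, and put $\rho_j=(d+1)(\ell+1)2^{-j}$. Row sets $X$ and query sets $\mathcal Q$ have at most $\delta^{-d-2}$ elements, and $r\ge1$.

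**Definition 2 (Tile).** A *tile* of shape $(a,b)$ and level $a+b$ is a set
$$\{(P,w):x\in I,\ w\in I',\ \lfloor2^{a+b}P(w_0)\rfloor=m\}.$$
Here $I$ and $I'$ are dyadic cubes of sides $2^{-a}$ and $2^{-b}$, $w_0$ is the lower corner of $I'$, and $m\in\mathbb Z$. A pair $(P,(w,s))$ lies in the tile if $(P,w)$ does. A tile is the product of a row set and $I'$.

**Lemma 3 (Choice of scale).** Fix $L,K\ge1$ and $\xi\in(0,1)$, and let $R$ be large in terms of them. Let $h$ be a function on $\{(a,b)\in\mathbb Z_{\ge0}^2:a+b\le R\}$ that changes by at most $L$ along unit steps. Let $\mathcal B$ be a set of at most $KR$ of these points. Then some $(a,b)$ satisfies:

(i) $h(a,b)\le h(0,0)+\xi R$;

(ii) $h(a+u,b)+h(a,b+u)\ge2h(a,b)-\xi u$ for $0\le u\le R-a-b$;

(iii) $(a,b)\notin\mathcal B$ or $a+b=R$.

*Intuition.* Minimise $h$ plus a lacunary series that is steep at most points but has small second differences. *Full proof:* Section A.4.

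**Lemma 4 (High–low estimate).** Take $\nu$ rows and $\nu$ queries, repetitions allowed, and an integer $\Lambda\ge2$. Suppose each grid cube of side $1/\Lambda$ in $\mathbb R^{d+1}$ holds at most $m_1$ of the rows and $m_2$ of the queries. Then
$$\int_{\Lambda/2\le|\lambda|\le\Lambda}\Bigl|\sum_{P,Q}\mathrm e(\lambda z(P,Q))\Bigr|\,d\lambda=O\bigl(\Lambda^{\kappa}\nu\sqrt{m_1m_2}\bigr).$$

*Intuition.* The large sieve separates $x$ from $w$, and the integral localises $y$ and $s$. *Full proof:* Section A.5.

**Lemma 5 (Heavy tile).** Let $0\le j<\ell$, and let each query have at most $M$ rows with $|z|\le\delta$. Let $G\subseteq X\times\mathcal Q$ be a nonempty set of pairs with $|z|\le\rho_j$. Suppose that $M\le2r$, or that each query occurring in $G$ occurs more than $\delta^{-\eta}M^2$ times. Then some tile of level $j$ holds at least $\delta^{\kappa+\eta}r^{-1/2}|G|$ pairs of $G$.

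*Intuition.* Otherwise the residuals are spread almost evenly inside some larger tile, which puts too many of them below $\delta$. *Full proof:* Section A.6.

*Truncated scores.* Let $x^{(i)},w^{(i)}\in\{0,1\}^d$, $i\ge1$, be the vectors of $i$-th binary digits, and put
$$P_j(w)=2^{-j}\lfloor2^jy\rfloor+\sum_{i+i'\le j}2^{-i-i'}\langle x^{(i)},w^{(i')}\rangle .$$
Then $0=P_0(w)\le P_1(w)\le\dots\le P(w)$, and $P(w)-P_j(w)\le\rho_j$ for $j\le\ell$. Let $H_Q=\{P:P_\ell(w)\le s\}$. For a vector $\chi$ indexed by rows, $\chi(H)$ is its sum over $H$.

**Lemma 6 (Colouring).** Let $|X|\ge N_0:=\delta^{-\kappa-2\eta}\sqrt r$ and $m(Q)=\#\{P\in X:|z(P,Q)|\le\delta\}$. There is $\chi\in\{0,\pm1\}^X$ with at least $|X|/10$ nonzero entries, $\chi(X)=0$, and
$$|\chi(H_Q)|\le\delta^{-\eta}\,(m(Q)-r)_+\qquad\text{for all }Q\in\mathcal Q.$$

*Intuition.* A greedy choice of heavy tiles covers almost all pairs with small residual. The colouring is balanced exactly on these tiles and looks random elsewhere. *Full proof:* Section A.7.

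**Theorem 2 (Upper bound).** For every $\eta>0$ and $1\le r\le\epsilon^{-d}$, there is a mergeable $(\epsilon,n,r)$-summary of size
$$O_\eta\bigl(\sqrt r\;\epsilon^{-(1+d/2)-\eta}\log^{d+5}n\bigr).$$

**Corollary 2 (Threshold).** For $\beta\ge0$, let $S_{c,\beta}(\epsilon)$ be the least size of an $(\epsilon,\lceil\epsilon^{-c}\rceil,\lceil\epsilon^{-\beta}\rceil)$-summary, and let
$$E(\beta)=\sup_{c>0}\ \limsup_{\epsilon\to0}\frac{\log S_{c,\beta}(\epsilon)}{\log(1/\epsilon)}.$$
Then $E(\beta)\le1+(d+\beta)/2$ for $\beta<d$, and $E(\beta)=1+d$ for $\beta\ge d$.

*Intuition.* Lemma 6 charges each compression error to rows near the threshold, even after any $r$ of them are removed. A count error of this kind moves a quantile only slightly. *Full proof:* Section A.8.

## VI. Conclusion

Among summaries that support retraction, the net histogram is optimal up to polylogarithmic factors, even against randomization. For linear scores it stops being optimal once the retraction budget is polynomially below $\epsilon^{-d}$. Theorem 2 bounds size only and makes no claim on running time. Still open are the exact exponent below the threshold, the same question for two-sided scores, and budgets that count retracted copies instead of operations.

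## Appendix A. Proofs

We use two standard facts.

**(LS)** If $\alpha_q$ are $\sigma$-separated modulo 1, the large sieve [14] gives
$$\sum_{p=0}^{\Lambda-1}\Bigl|\sum_qc_q\,\mathrm e(p\alpha_q)\Bigr|^2\le(\Lambda+1/\sigma)\sum_q|c_q|^2.$$
For $\Lambda/2\le\lambda\le\Lambda$, the points $\lambda q/\Lambda^2$ with $0\le q<\Lambda$ are $1/(2\Lambda)$-separated. Taking tensor powers, the matrix $\mathrm e(\lambda\langle p,q\rangle/\Lambda^2)$ on $\{0,\dots,\Lambda-1\}^d$ has norm at most $(3\Lambda)^{d/2}$.

**(BS)** For knots $s_0<\dots<s_J$, the B-spline
$$B(t)=(s_J-s_0)\sum_{i=0}^J\frac{(s_i-t)_+^{J-1}}{\prod_{j\ne i}(s_i-s_j)}$$
is unimodal, takes values in $[0,1]$, vanishes outside $[s_0,s_J]$ and has integral $(s_J-s_0)/J$ [15].

### A.1 Proof of Lemma 1 (linear structure)

*Step 1 (input).* Put $\Lambda=\lfloor n^{1/30}\rfloor$, $T=\Lambda^{10}$, $\tau=\Lambda^4$ and $\Theta=9\tau N^2$. Draw independently a uniform $Q\in\mathcal Q$, a uniform sign $\xi$, and standard Gaussian vectors $\gamma_0,\dots,\gamma_T\in\mathbb R^X$. Let $Z=Z_Q$, $L=\{P:z(P,Q)<-\epsilon'\}$, and
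$$Y=\gamma_1+\dots+\gamma_T+\tau\gamma_0,\qquad U=\langle\mathbf 1_L,Y\rangle+\xi\Theta .$$
Let $\mathcal E$ be the event that $\|\gamma_0\|_\infty\le N$ and $\|\gamma_t\|_\infty\le\Lambda$ for all $t\ge1$. It has probability at least $0.99$. The updates are as follows.

1. For $t=1,\dots,T$, batch $t$ inserts $\lfloor T(\gamma_{t,P}+\Lambda)\rfloor$ copies of each $P$, with $\gamma_{t,P}$ clipped to $[-\Lambda,\Lambda]$. Call the resulting multiplicities $\mu_P$.
2. For each $P\in Z$, retract $\lfloor T(Y_P+T\Lambda-2\tau N)\rfloor_+$ copies. Let $n_0$ rows remain.
3. Let $j$ be $\lfloor T(U+T\Lambda|L|)\rfloor$, clipped to $[0,n_0+1]$. Take the least $n_1$ with $k(n_1)>n_0$ and $n_1-k(n_1)\ge n_0$. Insert $k(n_1)-j$ copies of $\zeta=\mathbf 0$, then copies of $\zeta=\mathbf 1$ until there are $n_1$ rows.

Finally, ask for the shift at $w$. The input does not depend on the coins of the summary. Since $n_1=O(n_0+1)$, it inserts $O(N\Lambda^{21})\le n$ copies.

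*Step 2 (the answer reveals $\xi$).* On $\mathcal E$,
$$|\mu_P/T-Y_P-T\Lambda|\le\tau N+1\le2\tau N.$$
So the retractions are legal and leave at most $5T\tau N^2$ rows in $Z$. Summing the display over $L$ gives two cases.

- If $\xi=-1$, then $j\le\mu(L)$, and the exact shift is below $s-\epsilon'$.
- If $\xi=1$, then $j$ exceeds the number of remaining rows in $L\cup Z$, and the exact shift is above $s+\epsilon'$.

Comparing the answer with $s$ therefore guesses $\xi$ with probability at least $0.59$. Fix the coins so that this still holds. Let $\sigma=(\sigma_0,\dots,\sigma_T)$ list the initial state and the states after the batches. The guess is a function of $(\sigma,Q,Y_Z,U)$, because $n_0$ can be read from the state on legal runs.

*Step 3 (conditioning).* Given $\sigma$, the vectors $\gamma_1,\dots,\gamma_T$ are independent. Each $\gamma_t$ is a standard Gaussian conditioned on the set that sends $\sigma_{t-1}$ to $\sigma_t$. Let $p_t$ be the measure of that set and $\Sigma_t$ the conditional covariance. Then $\mathbb E\ln(1/p_t)$ is the entropy of $\sigma_t$ given $\sigma_{t-1}$, which is at most $S$.

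The conditional law has relative entropy $\ln(1/p_t)$ with respect to the standard Gaussian. Gaussians maximise entropy at fixed covariance, so
$$\ln(1/p_t)\ge\phi(\Sigma_t),\qquad\phi(\Sigma):=\tfrac12(\operatorname{tr}\Sigma-N-\ln\det\Sigma)\ge0 .$$
The function $\phi$ is convex. Hence $\bar\Sigma=\frac1T\sum_t\Sigma_t$ satisfies $\mathbb E\,\phi(\bar\Sigma)\le S$.

*Step 4 (Gaussian comparison).* We use Lindeberg's method. For any Borel set $E$, the function $u\mapsto\mathbb P(u+\tau\gamma_0\in E)$ has third derivative $O(\tau^{-3})$ in each unit direction. Given $\sigma$, replace $\gamma_1,\dots,\gamma_T$ one at a time by independent Gaussians with the same conditional means and covariances. Taylor terms up to order two cancel. Averaged over $\sigma$, all centred third absolute moments are $O(N^{3/2})$.

The joint law of $(\sigma,Y)$ thus moves by $O(TN^{3/2}\tau^{-3})\le0.01$ in total variation. In the new law, $Y$ given $\sigma$ is Gaussian with covariance $T\bar\Sigma+\tau^2I$. The guess still succeeds with probability at least $0.58$.

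Given also $Q$ and $Y_Z$, the variable $\langle\mathbf 1_L,Y\rangle$ is now Gaussian with variance
$$\omega^2=\min_{\operatorname{supp}a\subseteq Z}(\mathbf 1_L-a)^\top(T\bar\Sigma+\tau^2I)(\mathbf 1_L-a).$$
Its shifts by $\pm\Theta$ are at total variation distance at most $\min(1,\Theta/\omega)$. So $\mathbb E\min(1,\Theta/\omega)\ge0.16$, and $\mathbb P(\omega\le20\Theta)\ge0.11$. Markov's inequality gives $\mathbb P(\phi(\bar\Sigma)>100S)\le0.01$. Hence some $\sigma$ has $\phi(\bar\Sigma)\le100S$ and has $\omega\le20\Theta$ for a tenth of the queries.

*Step 5 (subspace).* For this $\sigma$, let $V$ be spanned by the eigenvectors of $\bar\Sigma$ with eigenvalue at most $1/\Lambda$. Each contributes at least $\frac12(\ln\Lambda-1)$ to $\phi(\bar\Sigma)$, so $\dim V=O(S/\log n)$.

If $\omega\le20\Theta$, the minimiser $a$ satisfies
$$\|\mathbf 1_L-a\|\le180N^2,\qquad\operatorname{dist}(\mathbf 1_L-a,V)^2\le\Lambda(20\Theta)^2/T=(180N^2)^2/\Lambda .$$
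Put $a_Q=a+h_Q-\mathbf 1_L$. It is supported on $Z$ and has norm at most $181N^2\le N^3$. This gives (1) when $C_0$ is large. ∎

### A.2 Proof of Lemma 2 (polynomial damping)

*Step 1 (splines).* The *window* $(w,i)$ consists of the $40J$ queries with these values of $w$ and $i$. Call it good if at least $J+1$ of them satisfy (1). At least a fraction $\frac1{10}-\frac1{40}$ of the $g^{d+1}$ windows are good.

Let $V'$ be spanned by the pointwise products of vectors in $V$ with polynomials in $(x,y)$ of degree less than $J$. Then $\dim V'\le J^{d+1}\dim V$.

In a good window, take such thresholds $s_0<\dots<s_J$ as knots in (BS), and put $f(P)=B(P(w))$. Then
$$f=\sum_{u=0}^Jp_u\,h_{(w,s_u)},\qquad p_u(P)=\frac{(s_J-s_0)(s_u-P(w))^{J-1}}{\prod_{j\ne u}(s_u-s_j)} .$$
One factor in the denominator has modulus at least $(s_J-s_0)/2$, and the others have modulus at least $\theta$. Hence
$$|p_u(P)|\le2\bigl(|s_u-P(w)|/\theta\bigr)^{J-1}.$$
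Here $|s_u-P(w)|$ is at most $\epsilon'$ on $Z_{(w,s_u)}$ and at most $2d+3$ everywhere. So (1) and (2) give $\operatorname{dist}(f,V')\le1/N$.

For each $x$, the scores $P(w)$ form a grid of spacing $\theta/2$ across the support of $B$. By unimodality, $\sum_yf(x,y)\ge\frac2\theta\int B-1\ge1$. Thus $m:=\sum_Pf(P)\ge g^d$, while $\|f\|^2\le m$.

*Step 2 (test vectors).* Let $\psi(t)=\frac2g\int_{g/2}^g\mathrm e(\lambda t)\,d\lambda$. Then $|\psi|\le1$, and $\operatorname{Re}\psi(t)\ge\frac12$ for $|t|\le1/(6g)$. Put $c_i=d+1+i/g+1/(6g)$ and $\psi_{w,i}(P)=\psi(P(w)-c_i)$.

In a good window, $|\langle f,\psi_{w,i}\rangle|\ge m/2$. Let $\Pi$ be the orthogonal projection onto the complex span of $V'$. Then $|\langle\Pi f,\psi_{w,i}\rangle|\ge m/2-N^{-1/2}\ge m/4$, so
$$\|\Pi\psi_{w,i}\|^2\ge m/16\ge g^d/16.\tag{3}$$

*Step 3 (almost orthogonality).* For coefficients $\beta_{w,i}$, put $\hat\beta_w(\lambda)=\sum_i\beta_{w,i}\,\mathrm e(-\lambda c_i)$. Extend the sum over $y$ to all of $\frac\theta2\mathbb Z$. Parseval's identity in $y$, then (LS), then Parseval's identity in $i$ give
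$$\Bigl\|\sum_{w,i}\beta_{w,i}\psi_{w,i}\Bigr\|^2\le\frac8{\theta g^2}\int_{g/2}^g\sum_x\Bigl|\sum_w\mathrm e(\lambda\langle x,w\rangle)\hat\beta_w(\lambda)\Bigr|^2d\lambda\le\frac{8(3g)^d}{\theta g}\|\beta\|^2 .$$
So the matrix with columns $\psi_{w,i}$ has squared norm at most $960J(3g)^d$. Therefore
$$\sum_{w,i}\|\Pi\psi_{w,i}\|^2\le960J(3g)^d\dim V'.$$
With (3), this gives $\dim V'=\Omega(g^{d+1}/J)$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Take
$$g=\Bigl\lfloor\frac{\epsilon^{-1+8(d+1)/J}}{960(2d+3)J}\Bigr\rfloor .$$
If $g=0$ and $C$ is large, the claimed bound is at most $\log n$, which the stored row count already needs.

Otherwise $200\le N\le\epsilon^{-(d+1)}$ and $\epsilon'/\theta\le\frac18\epsilon^{8(d+1)/J}$. Each $Z_Q$ contains at most one row per $x$, so $|Z_Q|\le g^d\le r$. Moreover,
$$(\epsilon'/\theta)^{J-1}\le8^{1-J}N^{-4},\qquad\bigl((2d+3)/\theta\bigr)^{J-1}\le8^{1-J}\epsilon^{-J},\qquad2(J+1)8^{1-J}\le\tfrac34 .$$
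For $n\ge\epsilon^{-CJ}$ and large $C$, both $n\ge N^{C_0}$ and (2) hold. Lemmas 1 and 2 give $S=\Omega(g^{d+1}J^{-d-2}\log n)$, which is the main bound. A large constant $J$ gives (a), and $J=\lceil\log(2/\epsilon)\rceil$ gives (b).

For Corollary 1(a), note that the proof uses a finite set of rows that does not depend on $n$. Choose $W$ so that, with probability $14/15$, all their increments have entries in $[-W,W]$. On these rows we obtain a summary with success probability $3/5$ and size at most $m\log(2nW+1)+\log(n+1)+2$. Let $n\to\infty$ in (b).

For Corollary 1(b), omit the padding in Section A.1. A valid count is at least $j$ exactly when $\xi=-1$, and the rest is unchanged. ∎

### A.4 Proof of Lemma 3 (choice of scale)

Let $W(v)=\frac\xi8\sum_{i=1}^{i_0}2^i\cos(2^{-i}v+\vartheta_i)$, with independent uniform phases $\vartheta_i$. For $u\ge0$,
$$|W(v+u)+W(v-u)-2W(v)|\le\frac\xi8\sum_i2^i\min(4,4^{-i}u^2)\le\xi u.\tag{4}$$
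Call $(a,b)$ *flat* if $|W(v+1)-W(v)|\le L+1$ at $v=a-b$. This difference is a sum of $i_0$ independent sinusoids with uniform phases and amplitudes in $[\xi/16,\xi/8]$. Its law does not depend on $v$. By the central limit theorem, we can fix $i_0$ so that each point is flat with probability at most $\xi/(2K(L+1))$.

Fix phases for which the number of flat points of $\mathcal B$ is at most its expectation. Then
$$V(m)=(L+1)\,\#\{\text{flat }(a,b)\in\mathcal B:a+b<m\}$$
is nondecreasing and lies in $[0,\xi R/2]$. Let $(a,b)$ minimise $h(a,b)+W(a-b)-V(a+b)$.

Comparison with $(0,0)$ gives (i) once $\xi R\ge4\|W\|_\infty$. Comparison with $(a+u,b)$ and $(a,b+u)$, together with (4), gives (ii).

Suppose $m=a+b<R$. The comparisons with $u=1$ give
$$W(v\pm1)-W(v)\ge-L+V(m+1)-V(m).$$
By (4), the two left sides sum to at most $1$. So $(a,b)$ is flat and $V(m+1)-V(m)<L+1$. Hence $(a,b)\notin\mathcal B$. ∎

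### A.5 Proof of Lemma 4 (high–low estimate)

By conjugation it suffices to treat $\lambda>0$. Write $x=(p+x')/\Lambda$ and $w=(q+w')/\Lambda$, with $p,q$ integral and $x',w'\in[0,1)^d$. Then
$$\lambda\langle x,w\rangle=\frac{\lambda\langle p,q\rangle}{\Lambda^2}+\frac\lambda\Lambda\bigl(\langle x',w\rangle+\langle p/\Lambda,w'\rangle\bigr).$$
Expand the exponential of the last term in a power series. It becomes $\sum_\iota c_\iota(\lambda)u_\iota(P)v_\iota(Q)$, with $|u_\iota|,|v_\iota|\le1$ and $\sum_\iota\sup_\lambda|c_\iota|\le e^{4\pi d}$.

Fix $\iota$. Let $U_p(\lambda)$ be the sum of $u_\iota(P)\mathrm e(\lambda y)$ over the rows with index $p$. Let $V_q(\lambda)$ be the sum of $v_\iota(Q)\mathrm e(-\lambda s)$ over the queries with index $q$. By (LS) and Cauchy–Schwarz, this term contributes at most $\sup|c_\iota|$ times
$$(3\Lambda)^{d/2}\Bigl(\sum_p\int_0^\Lambda|U_p|^2\Bigr)^{1/2}\Bigl(\sum_q\int_0^\Lambda|V_q|^2\Bigr)^{1/2}.$$
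Majorise $\mathbf 1_{[0,\Lambda]}$ by a multiple of a Fejér kernel whose Fourier transform is $O(\Lambda)$ and is supported in $[-1/\Lambda,1/\Lambda]$. The first sum is then $O(\Lambda)$ times the number of row pairs with equal $p$ and $|y-y'|\le1/\Lambda$. There are at most $3\nu m_1$ such pairs. Likewise the second sum is $O(\Lambda\nu m_2)$. ∎

### A.6 Proof of Lemma 5 (heavy tile)

Suppose there is no such tile. All pairs lie in $2^{j(d+1)}$ tiles of shape $(j,0)$, so $j\ge\ell/2$.

Put $t=\lceil4(\kappa+3)/\eta\rceil$. Take a sufficiently large constant integer $R\ge8(\kappa+2)/\eta$, and let $B=2^{\lfloor j/R\rfloor}$. Then $\delta\le2^{-j}\le B^{-R}$. Write $[a,b]$ for the shape $(a\log B,b\log B)$. Write $\lessapprox$ for inequality up to a factor $\ell^{O(1)}$. Every such factor is $B^{o(1)}$.

*Step 1 (uniformisation).* For each $a+b\le R$, partition $G$ in four ways:

- by tile of shape $[a,b]$;
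- by tile and row;
- by tile and query;
- by tile and *direction cube*, the dyadic cube of side $B^{-b-t}$ containing $w$.

This gives $p=O(1)$ partitions. By pigeonholing, there are numbers $m_i$ and a set $G_1\subseteq G$ with $|G_1|\gtrapprox|G|$, such that each cell of partition $i$ meeting $G_1$ has size in $[m_i,2m_i)$. There are at most $|G|/m_i$ such cells.

Repeatedly delete from $G_1$ any cell of any partition $i$ with fewer than $m_i|G_1|/(2p|G|)$ survivors. At least half of $G_1$ remains; call it $G'$. In each partition of $G'$, the nonempty cells have equal sizes up to $\ell^{O(1)}$.

Let $\nu(a,b)$ be the largest number of pairs of $G'$ in a tile of shape $[a,b]$. Let $D(a,b)\in[1,B^{dt}]$ be the largest number of direction cubes that $G'$ meets within one such tile.

*Step 2 (shape).* A tile of shape $[a,b]$ is a union of $B^{d+1}$ tiles of shape $[a+1,b]$. It meets $O(B^{d+1})$ tiles of shape $[a,b+1]$, each of which meets $O(1)$ tiles of shape $[a,b]$. The reason is that, for $w\in I'$, the difference $P(w)-P(w_0)$ varies by at most $dB^{-a-b}$ over $x\in I$. Therefore
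$$h(a,b)=\log_B\bigl(|G'|/\nu(a,b)\bigr)-(\kappa+\eta/2)(a+b)$$
changes by at most $2d+4$ along unit steps. Also $h(0,0)=0$.

A tile with $a+b=R$ is a union of $O(1)$ tiles of level $j$. So
$$\nu_*:=\max_{a+b=R}\nu(a,b)=O\bigl(\delta^{\kappa+\eta}r^{-1/2}|G|\bigr),$$
and $h\ge\eta R/2-1$ on the line $a+b=R$.

Let $\mathcal B$ consist of the points with $a+b+t\le R$ and $D(a+t,b)<D(a,b)/B$. Since $D$ is nonincreasing in $a$, each $b$ and each residue of $a$ modulo $t$ give at most $dt$ such points. Thus $|\mathcal B|\le dt^2R$.

Apply Lemma 3 with $\xi=\eta/8$. For the resulting $(a,b)$, put
$$\nu=\nu(a,b),\qquad A=B^{-a-b},\qquad\Gamma=A/\delta,\qquad R'=R-a-b .$$
By (i) and the Lipschitz bound, $R'\ge t+1$ when $R$ is large. Hence $(a,b)\notin\mathcal B$. Part (i) gives $\nu\ge|G'|A^{\kappa+\eta/2}\delta^{\eta/8}$, so
$$\nu\ge\nu_*\,\Gamma^{\kappa+\eta/2}\,r^{1/2}\,\delta^{-\eta/4}.\tag{5}$$
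Part (ii) gives
$$\sqrt{\nu(a+u,b)\,\nu(a,b+u)}\le\nu B^{-(\kappa+\eta/4)u}\qquad(0\le u\le R').\tag{6}$$
Finally, $\nu\le B^{R'(d+1)}\nu_*$ and $B^{R'}\le\Gamma$. With (5), these imply
$$B^{R'}\ge\Gamma^{1/2},\qquad\Gamma^{d/2}\ge r^{1/2}.\tag{7}$$

*Step 3 (initial estimate).* Let $T$ be the pairs of $G'$ in a nonempty tile of shape $[a,b]$, with corners $x_0,w_0$ and height index $m$. Rescale by
$$x=x_0+B^{-a}\tilde x,\qquad w=w_0+B^{-b}\tilde w,$$
$$P(w_0)=A(m+\tilde y),\qquad s-\langle x_0,w-w_0\rangle=A(m+\tilde s).$$
Then $z=A\tilde z$, where $\tilde z=\tilde y+\langle\tilde x,\tilde w\rangle-\tilde s$. For $f,f'\in T$, let $\tilde z(f,f')$ use the row of $f$ and the query of $f'$. Note that
$$|\tilde z(f,f)|\le\rho_j/A=O(\ell B^{-R'})\le B^{-t}.$$
Let $\mathcal N(\tau)$ count the pairs $(f,f')\in T^2$ with $|\tilde z(f,f')|\le\tau$.

Split $T$ into *row cells* by the grid cube of side $B^{-t}$ containing $(\tilde x,\tilde y)$. Split it into *query cells* by the one containing $(\tilde w,\tilde s)$. Row cells are tiles of shape $[a+t,b]$, so each has size $\gtrapprox\nu(a+t,b)$. There are $O(B^tD(a,b))$ query cells, so half of $T$ lies in query cells of size $\gtrapprox\nu/(B^tD(a,b))$.

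Take $f''$ in this half, $f$ in its row cell and $f'$ in its query cell. Then $|\tilde z(f,f')|\le\tau_0/2$, where $\tau_0=(4d+6)B^{-t}$. Given $(f,f')$, the row cell and direction cube of $f''$ are determined. This leaves $\lessapprox\nu(a+t,b)/D(a+t,b)$ choices of $f''$. Since $(a,b)\notin\mathcal B$,
$$\mathcal N(\tau_0/2)\gtrapprox\nu^2B^{-t}\,\frac{D(a+t,b)}{D(a,b)}\gtrapprox\tau_0\nu^2/B.\tag{8}$$

*Step 4 (passing to scale $\delta$).* Let $F(\lambda)=\sum_{f,f'\in T}\mathrm e(\lambda\tilde z(f,f'))$. For a power of two $\Lambda\ge2$, put $u=\min(\lfloor\log_B\Lambda\rfloor,R')$.

A grid cube of side $1/\Lambda$ holds the rescaled rows of at most $\nu(a+u,b)$ pairs. The pairs whose rescaled query lies in such a cube occupy $O(\ell)$ tiles of shape $[a,b+u]$, because $|\tilde z(f,f)|=O(\ell B^{-u})$. Apply Lemma 4, using (6) if $u<R'$ and (5) if $u=R'$:
$$\int_{\Lambda/2\le|\lambda|\le\Lambda}|F|\lessapprox B^{\kappa+1}\nu^2\Lambda^\kappa\min(\Lambda,\Gamma)^{-\kappa-\eta/4}.\tag{9}$$

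Fix a smooth even $\varphi$ with $\mathbf 1_{[-1/2,1/2]}\le\varphi\le\mathbf 1_{[-1,1]}$. Put
$$\mathcal I(\tau)=\tau^{-1}\sum_{f,f'}\varphi\bigl(\tilde z(f,f')/\tau\bigr)=\int\hat\varphi(\tau\lambda)F(\lambda)\,d\lambda .$$
For $\tau\ge1/\Gamma$, we have $\hat\varphi(\tau\lambda)=O(\min(1,(\Gamma/|\lambda|)^{\kappa+1}))$. Since $\tau_0\ge1/\Gamma$, we also have $\hat\varphi(\tau_0\lambda)-\hat\varphi(\lambda/\Gamma)=O(\tau_0|\lambda|)$. Sum (9) over $\Lambda$, and use $|F|\le\nu^2$ for $|\lambda|\le1$. This gives
$$\mathcal I(\tau)\lessapprox B^{\kappa+1}\nu^2\qquad(\tau\ge1/\Gamma),$$
$$|\mathcal I(\tau_0)-\mathcal I(1/\Gamma)|\lessapprox B^{\kappa+1}\nu^2\tau_0^{\eta/4}\lessapprox\nu^2/B^2 .$$
Combine the second bound with (8). Use the first at $\tau=2\rho_j/A$, together with (7). We get
$$\mathcal N(1/\Gamma)\gtrapprox\frac{\nu^2}{B\Gamma},\qquad\mathcal N(\rho_j/A)\lessapprox\frac{B^{\kappa+1}\nu^2}{\Gamma^{1/2}}.\tag{10}$$

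*Step 5 (contradiction).* Let $\nu_P$ and $\nu_Q$ be the largest numbers of pairs of $T$ that share a row and a query, respectively. Pairs sharing a row lie in one tile of shape $[R-b,b]$, so $\nu_P\le\nu_*$. Thus $\mathcal N(1/\Gamma)\le\nu M\nu_*$. By (10), (5), (7) and $B\le\delta^{-\eta/8}$,
$$M>2\,\Gamma^{d/2}r^{1/2}\ge\max(2r,\Gamma^{1/2}).\tag{11}$$
So the degree hypothesis holds, and at most $\delta^\eta|G|/M^2$ queries occur in $G$. These queries form at most $\delta^\eta|G|/M$ pairs $(P,Q)$ with $|z|\le\delta$.

On the other hand, uniformity shows that each element of $T$ accounts for $\gtrapprox\nu_P\nu_Q$ distinct terms of $\mathcal N(\rho_j/A)$. Hence $\nu\nu_P\nu_Q\lessapprox\mathcal N(\rho_j/A)$. By (10), the rows and queries of $T$ form at least
$$\frac{\mathcal N(1/\Gamma)}{\nu_P\nu_Q}\gtrapprox\nu B^{-\kappa-2}\Gamma^{-1/2}$$
distinct pairs with $|z|\le\delta$. Tiles are product sets, so different tiles give different pairs. Summing over tiles gives $\gtrapprox|G|B^{-\kappa-2}\Gamma^{-1/2}$ pairs.

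Comparing the two counts, $M\lessapprox\delta^\eta B^{\kappa+2}\Gamma^{1/2}\le\delta^{\eta/2}\Gamma^{1/2}$. This contradicts (11). ∎

### A.7 Proof of Lemma 6 (colouring)

*Step 1 (cover).* Split the queries into $O(\ell)$ classes. The first has $m(Q)\le M=2r$ and quota $0$. The others have $M/2<m(Q)\le M$, for $M=4r,8r,\dots$, and quota $\delta^{-\eta}M^2$.

Fix a class and a level $j<\ell$. Call a pair *exposed* if $|z|\le\rho_j$ and it lies in no selected tile of level $j$. Let $G$ be the exposed pairs of those queries in the class that have more exposed pairs than their quota. While $G\ne\emptyset$, select the tile given by Lemma 5.

Each selection multiplies $|G|$ by at most $1-\delta^{\kappa+\eta}r^{-1/2}$. Over all classes and levels, we select $O(\ell^3\delta^{-\kappa-\eta}\sqrt r)$ tiles.

*Step 2 (exact decomposition).* We have
$$\mathbf 1_{H_Q}(P)=\mathbf 1\{s\ge0\}-\sum_{j<\ell}E_j(P),\qquad E_j(P)=\mathbf 1\{P_j(w)\le s<P_{j+1}(w)\}.$$
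At most one $E_j(P)$ is nonzero, and then $|z|\le\rho_j$. Let $U_Q$ be the set of rows that are exposed at their nonzero level. Then $U_Q=\emptyset$ if $m(Q)\le2r$, and $|U_Q|\le4\ell\delta^{-\eta}m(Q)^2$ otherwise.

List the selected tiles of level $j$ by decreasing size of $I'$. From the row set of each, remove the rows of all earlier tiles whose cube contains its cube $I'$. For every $w$, the reduced sets with $w\in I'$ now partition the rows covered at $w$.

Consider a tile of shape $(a,b)$ and level $j$, and let $j'\in\{j,j+1\}$. For $w\in I'$, the difference $P_{j'}(w)-P_{j'}(w_0)$ involves only the first $a$ digits of $x$. It is therefore the same for all rows of the tile. Also, $P_{j'}(w_0)\in2^{-j'}\mathbb Z$ takes $O(\ell)$ values on the tile.

Split each reduced set by the value of $(P_j(w_0),P_{j+1}(w_0))$. For every query with $w\in I'$, the function $E_j$ is constant on each part. Let $\mathcal F$ consist of $X$ and all these parts. Then $|\mathcal F|=O(\ell^5\delta^{-\kappa-\eta}\sqrt r)$, and
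$$\mathbf 1_{H_Q}+\mathbf 1_{U_Q}\in\operatorname{span}\{\mathbf 1_F:F\in\mathcal F\}\qquad\text{for every }Q.\tag{12}$$

*Step 3 (partial colouring).* Let $N=|X|$. By Hoeffding's inequality, at least half of all $\pm1$ colourings have sum at most $\sqrt{2|U_Q|\ln(4|\mathcal Q|)}$ in modulus on every $U_Q$. Their sums on $\mathcal F$ take at most $(N+1)^{|\mathcal F|}\le2^{N/4}$ joint values. So at least $2^{3N/4-1}$ of them agree on $\mathcal F$.

A Hamming ball of radius $N/10$ has at most $2^{N/2}$ elements. Hence two of these colourings differ in at least $N/10$ places. Let $\chi$ be half their difference. Then $\chi(F)=0$ on $\mathcal F$, and (12) gives $|\chi(H_Q)|=|\chi(U_Q)|$. This is zero if $m(Q)\le2r$. Otherwise it is $O(\ell\delta^{-\eta/2}m(Q))\le\delta^{-\eta}(m(Q)-r)$. ∎

### A.8 Proof of Theorem 2 and Corollary 2

Round rows and weights down to multiples of $\delta$, which changes scores by $O(\delta)$. Let $\mathcal Q$ pair every grid weight with the thresholds $s_i=2i\rho_\ell$ for $0\le i\le\lceil(d+1)/(2\rho_\ell)\rceil$. Put $L=\lceil\log(n+1)\rceil$.

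*Step 1 (one round).* Let $\mu$ be a nonnegative integer vector on the grid rows, with total at most $n$. Let $X_b$ be the rows whose multiplicity has binary digit $b$ equal to one. Call $\sum_b|X_b|$ the *length* of $\mu$.

A *round* adds $\pm2^b\chi_b$ to $\mu$, with a fair random sign, for each $b$ with $|X_b|\ge N_0$. Here $\chi_b$ is given by Lemma 6 for $X_b$. The result $\mu'$ is nonnegative, has the same total, and satisfies $\mathbb E\mu'=\mu$.

Half of the coloured digits vanish and the rest move up one place. Carries only shorten the vector. So the length never grows, and a length of at least $2N_0L$ shrinks by a factor $39/40$. For every set $Z$ of at most $r$ grid rows and every $Q\in\mathcal Q$,
$$|\mu'(H_Q)-\mu(H_Q)|\le\delta^{-\eta}\,\mu\{P\notin Z:|z(P,Q)|\le\delta\}.\tag{13}$$

*Step 2 (state).* Store the row count and the list of retractions. Also store at most one vector of each rank $0,\dots,L-1$. An insertion creates a vector of rank $0$, and a merge pools the contents of two states. Whenever two vectors have equal rank, add them, apply 28 rounds, and raise the rank by one. Since $(39/40)^{28}<\frac12$, every stored vector has length at most $2N_0L$.

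*Step 3 (counts).* Fix $w$. For $i\in\mathbb Z$, let $F_i$ be the number of remaining rows in $H_{(w,s_i)}$. Estimate it by the stored mass in that set minus the retracted mass in it. Outside the range of $\mathcal Q$ this estimate is exact.

Let $Z$ be the grid rows touched by retractions. A row with $|P(w)-s_i|\le\delta$ has $P_\ell(w)\in(s_{i-1},s_{i+1}]$. So the inserted mass of such rows outside $Z$ is at most $F_{i+1}-F_{i-1}$.

Each intermediate vector has the sum of its insertions as its expectation. Each insertion takes part in at most $28L$ rounds. By (13), the expected absolute error is at most $28L\delta^{-\eta}(F_{i+1}-F_{i-1})$.

Keep $O(\ell)$ independent copies and take medians $\hat F_i$. By Markov's and Hoeffding's inequalities, with probability at least $0.9$,
$$|\hat F_i-F_i|\le K(F_{i+1}-F_{i-1})\quad\text{for all }i,\qquad K=84L\delta^{-\eta}.\tag{14}$$

*Step 4 (quantile).* Choose any nondecreasing integer sequence $F'$ that satisfies (14) in place of $F$ and equals $\hat F$ outside the range of $\mathcal Q$. Let $k$ be the required rank. Let $i'$ and $i^*$ be the first indices with $F'_i\ge k$ and $F_i\ge k$, respectively. Return $s_{i'}$.

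Suppose $i'<i^*$; the other case is symmetric. For $i'\le i<i^*$, put $a_i=F'_i-k+\frac12$ and $b_i=k-\frac12-F_i$. Both lie in $[\frac12,n]$. The first is nondecreasing and the second is nonincreasing. For $i'<i<i^*-1$, (14) gives
$$a_i+b_i\le K(a_{i+1}-a_{i-1})+K(b_{i-1}-b_{i+1}).$$
So either $a_{i+1}\ge(1+1/K)a_{i-1}$ or $b_{i-1}\ge(1+1/K)b_{i+1}$. The ratio $a_i/b_i$ thus grows by a factor $1+1/K$ every two steps, and $i^*-i'=O(KL)$. The error of the answer is $O(KL\rho_\ell)=O(\ell\delta^{1-\eta}L^2)$.

*Step 5 (size).* Take the least sufficiently large $\ell$ with $\delta^{1-2\eta}\le\epsilon/L^2$. The error in the original score is then at most $\epsilon$. The state uses $O(\ell^2L^2N_0+r(\ell+L))$ bits. For $r\le\epsilon^{-d}$, this is
$$O\bigl(\sqrt r\,\epsilon^{-\kappa-O(\eta)}L^{d+4+O(\eta)}\bigr).$$
Shrinking $\eta$ proves Theorem 2.

Corollary 2 follows from Theorem 2 when $\beta<d$. When $\beta\ge d$, it follows from Theorem 1(a) and the net histogram. ∎
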